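# Best Response Dynamics for Katz Centrality Maximization: A $2^{\Omega(\sqrt n)}$ Lower Bound under Random Agent Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how long an equilibrium network takes to form when agents spend budgets on outgoing links to maximize their Katz centralities. Sequential Best Response Dynamics (BRD) is known to converge in this game, and no move lowers any centrality. We show that convergence can be very slow even when agents move in random order. For every large $n$, we construct a directed underlying topology without self-loops, budgets exponentially close to one, and an initial network with the following property. With probability $1-2^{-\Omega(\sqrt n)}$, the total centrality stays below $2^{-n}$ times its equilibrium value for $2^{\Omega(\sqrt n)}$ steps. The same holds for almost every round-robin order. The construction also shows that the Random-Edge simplex rule can need $2^{\Omega(\sqrt n)}$ pivots on deterministic Markov decision processes with $n$ states. The best earlier bound known to us for this rule on linear programs is $2^{\Omega(n^{1/4})}$, and it uses stochastic transitions.

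**Keywords:** Network formation games, Katz centrality, Best response dynamics, Convergence time, Random-Edge.

## I. INTRODUCTION

An equilibrium network is a useful prediction only if the agents can reach it. The Katz centrality game of [1] seems ideal in this respect. Every improvement by one agent weakly helps all the others, all Nash equilibria have the same centralities, and BRD converges whenever everybody keeps moving. The simulations in [1] select the moving agent at random, so no adversary can postpone the useful moves. In this work, we ask whether these features guarantee convergence in polynomial time. We find that they do not, even if we only want the centralities to come within a large factor of their equilibrium values.

#### Literature review

Katz centrality was introduced in [2]. Network formation for centrality or proximity is studied in [3], [4], [5], among other works. The model with divisible budgets and an underlying topology is due to [1], which proves convergence of BRD without bounding its duration.

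BRD in this model is a form of policy iteration on a deterministic Markov decision process (MDP) [6]. For games and MDPs with stochastic transitions, exponential lower bounds for policy iteration originate in the binary counters of Friedmann [7] and Fearnley [8], respectively. Friedmann, Hansen and Zwick [9] proved a $2^{\Omega(n^{1/4})}$ bound for *Random-Edge*, the simplex rule that performs a uniformly random improving switch. Their MDPs rely on transitions of exponentially small probability. Larger bounds, up to $2^{\Omega(\sqrt{n\log n})}$, hold on abstract cubes [10], [11], but these cubes are not known to arise from linear programs.

For deterministic MDPs, the simplex method with Dantzig's rule is strongly polynomial [12]. The Random-Facet and Random-Bland rules are superpolynomial already for shortest paths [13], but they may neglect an improving switch for a long time. Recently, Zhong and Ye [14] proved that Howard's rule, under which all states update simultaneously, is not polynomial on deterministic MDPs. We know of no earlier superpolynomial bound on these MDPs for uniformly random updates.

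We borrow two ideas from [7], [8], [9]. One is to simulate a binary counter. The other is to use chains of nodes that are built up one node at a time but dismantled in parallel.

#### Contributions

1. We show that BRD with uniformly random agent selection can remain a factor $2^n$ below the equilibrium total centrality for $2^{\Omega(\sqrt n)}$ steps (Theorem 4.3). The topology is directed, has out-degree at most three and has no self-loops. The budgets have polynomial bit length, and the initial network is specified.

2. The same game and initial network are equally slow for all but an exponentially small fraction, $2^{-\Omega(\sqrt n)}$, of the round-robin orders.

3. We prove a $2^{\Omega(\sqrt n)}$ lower bound for Random-Edge from a specified initial policy (Corollary 4.4). Unlike [9], we use only deterministic transitions, and we raise the exponent from $1/4$ to $1/2$.

#### Notation

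Bold letters denote vectors and matrices, and $\mathbf 1$ is the all-ones vector. Bit $i$ of an integer is its binary digit of weight $2^i$. We write $\mathrm{poly}(d)$ for a quantity bounded by a fixed polynomial in $d$.

## II. MODELING AND PROBLEM SETUP

#### Network formation game

Each agent $i\in\{1,\dots,n\}$ has a nonempty set $\mathcal N_i$ of out-neighbors in the underlying topology and a budget $B_i\in(0,1)$. It chooses weights $w_{ij}\ge0$, supported on $\mathcal N_i$, with sum at most $B_i$. With $\mathbf A=(w_{ij})$, the utilities are the Katz centralities $\mathbf c(\mathbf w)=\sum_{k\ge1}\mathbf A^k\mathbf 1$. As in [1], the discount factor is absorbed into the budgets. The numbers $X_i:=1+c_i$ satisfy

$$X_i=1+\sum_j w_{ij}X_j. \tag{1}$$

#### Network formation process

Starting from $\mathbf w(0)$, one agent is selected at each step and adopts a best response. Under *random selection*, the agents are drawn independently and uniformly. Under a *round-robin order*, a fixed list of all agents is repeated. We use the following facts from [1, Sec. III].

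**(F1)** Replacing $\mathbf w_i$ by $\mathbf y_i$ changes $c_i$ by a positive multiple of $\sum_j(y_{ij}-w_{ij})X_j(\mathbf w)$. If $c_i$ does not decrease, then no centrality decreases.

**(F2)** The allocation $\mathbf w_i$ is a best response if and only if it spends all of $B_i$ on neighbors that maximize $X_j(\mathbf w)$. Some best response uses a single neighbor.

**(F3)** All Nash equilibria have the same centrality vector $\mathbf c^*$. The centralities under BRD converge to $\mathbf c^*$ if every agent moves infinitely often.

It follows that $\mathbf c(\mathbf w)\le\mathbf c^*$ for every feasible $\mathbf w$. Also, all best responses of an agent produce the same centralities. Hence a best response is unique if the maximizer in (F2) is unique.

**Remark 2.1** ***(Two cases of fast convergence.)*** Call an interval in which every agent moves a *pass*. Just after agent $i$ moves, $X_i=1+B_i\max_{j\in\mathcal N_i}X_j$. Thus each pass multiplies $\|\mathbf c^*-\mathbf c\|_\infty$ by at most $\max_iB_i$.

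If all agents have self-loops, then $n$ passes reach an equilibrium. To see this, link each agent to a neighbor that maximizes $c_j^*$. Along these links $c^*$ is nondecreasing, so $c_i^*=B_i/(1-B_i)$ on their cycles. A self-loop secures this value, so these agents attain it in the first pass. Each further pass settles the agents linked to settled ones. •

#### Objectives

Our goal is a game in which BRD is slow under random selection. By Remark 2.1, it must have budgets very close to one and must lack some self-loops. We first analyze an idealized switching process and then realize it as a game.

## III. ANALYSIS OF A SWITCHING PROCESS

The process runs on two *registers*. The cycles of one encode even numbers, and those of the other encode odd numbers. The register holding the larger number attracts the nodes of the other and so breaks its cycle. That cycle is rebuilt as the next number, and the roles are exchanged. Much better cycles are available, but they need long sequences of moves in the right order, and these moves are undone before they are complete.

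#### Values, offers and lanes

A *value* is an expression $g\omega+z$, where $g,z\in\mathbb R$ and $\omega$ is an infinitely large symbol. Thus values are ordered lexicographically, like the gain and bias in average-reward MDPs [6]. We call $g$ the *level* and put $D_\lambda(g\omega+z):=g\omega+z-\lambda g$.

Each node $v$ of a digraph will have a value $x(v)$. An edge $e=(v,\hat v)$ has a *reward* $r_e$ and a *delay* $\lambda_e\ge0$. Its *offer* is $D_{\lambda_e}x(\hat v)+r_e$, which is increasing in $x(\hat v)$. We specify edges by their offers.

Fix a large integer $d$ and let

$$m_1=10^2d,\quad m_2=10^5d,\quad m_3=10^8d,\quad \mu=\frac1{10m_3},$$
$$H=2^{d+1},\quad U=m_3H,\quad M=(2d+1)U.$$

A *lane* of length $m$, with *input* $I$ and *reset signal* $R$, has nodes $u_1,\dots,u_m$. Its *head* is $u_m$. Node $u_k$ has two edges:

- a *forward* edge offering $x(u_{k-1})$, or $I$ if $k=1$;
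- a *reset* edge offering $R+k\mu$.

A *gate* is a lane that also has a *set signal* $S$. In a gate, $u_k$ has a third edge, its *set* edge, offering $S-k\mu$.

#### The two registers

The digraph $G$ consists of registers $p=0,1$. Primes refer to the other register, so $p'=1-p$. Each register has nodes $v_1,\dots,v_d$ and the following lanes, where $1\le i\le d$ and $1\le j\le 2d$.

| Lane | Length | Input | Reset signal | Set signal |
|---|---|---|---|---|
| timer | $m_2$ | $D_1x(h)+p$ | $D_1x(h')-2M$ | none |
| reset buffer $j$ | $m_1$ | $\rho_j$ | $D_1x(h)-M$ | none |
| set buffer $j$ | $m_1$ | $\sigma_j$ | $R_j-1$ | none |
| gate $2i-1$ | $m_3$ | $x(v_{i-1})$ | $R_{2i-1}$ | $S_{2i-1}$ |
| gate $2i$ | $m_3$ | value of the head of gate $2i-1$ | $R_{2i}$ | $S_{2i}$ |

Here $v_0$ is the head of the timer and $h:=v_d$ is the *hub*. The signals $R_j$ and $S_j$ are the values of the heads of reset buffer $j$ and set buffer $j$.

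For $i\ge1$, node $v_i$ has two edges. One *skips* the gates and offers $x(v_{i-1})$. The other offers $2^i$ plus the value of the head of gate $2i$. *Stage* $i$ consists of $v_i$, gates $2i-1$ and $2i$, and their four buffers.

The buffers read the other register. With $y_i:=D_{1/(d+1)}x(v_i')$ and $\kappa_j:=2M-jU$, their inputs are

$$
\begin{aligned}
\sigma_{2i-1}&=y_i+p'-2^i+\tfrac32-\kappa_{2i-1}, & \rho_{2i-1}&=y_0-\kappa_{2i-1},\\
\sigma_{2i}&=y_0-\kappa_{2i}, & \rho_{2i}&=y_i+p'-2^{i+1}+\tfrac32-\kappa_{2i}.
\end{aligned}\tag{2}
$$

Note that $\kappa_j\ge M+U$.

For $0\le P<H$, let $C_P$ be the following cycle in register $P\bmod 2$. It starts at the hub, passes through both gates of stage $i$ if bit $i$ of $P$ is one, and skips them otherwise. It then returns through the timer. Its total reward is $P$ and its total delay is $1$. Every other simple cycle contains an edge of reward at most $1-M$ and collects at most $3H$ in positive rewards. Its total reward is therefore negative. Every cycle has positive delay.

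In a *configuration*, each node *uses* one of its edges. A configuration is *proper* if each of its cycles is some $C_P$ with $P\ge1$. We then give the hub of each such cycle the value $P\omega$, and give every node the offer of the edge it uses. This is consistent around $C_P$, and all levels are positive.

A lane is *reset* if all its nodes use their reset edges. In a lane that is not a gate, the head's value is either $I$ or lies in $(R,R+\frac1{10}]$. In particular,

$$S_j\le\max\{\sigma_j,R_j\}. \tag{3}$$

Moreover, $S_j<R_j$ if the head of set buffer $j$ uses its reset edge.

A register *displays* $P$ if the nodes of $C_P$ outside the timer use the edges of $C_P$. It is *closed on* $P$ if the timer nodes do so as well. Suppose that the other register displays $P\le H-2$, and let $Q_i:=P\bmod 2^{i+1}$. Then $y_i-y_0+p'=Q_i$, so

$$\sigma_{2i-1}-\rho_{2i-1}=Q_i-2^i+\tfrac32,\qquad \sigma_{2i}-\rho_{2i}=2^{i+1}-\tfrac32-Q_i. \tag{4}$$

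These differences have absolute value at least $\frac12$. Let $J(P+1)$ be the set of gates for which the difference is negative. Bit $i$ of $P+1$ is one exactly when $2^i-1\le Q_i\le2^{i+1}-2$. Hence

$$\text{stage } i \text{ has a gate in } J(P+1)\iff\text{bit } i \text{ of } P+1 \text{ is zero}. \tag{5}$$

For example, let $d=3$ and $P=11$. Then $J(12)=\{2\}$. With gate 2 blocked, the even register can form $C_0,C_4,C_8$ or $C_{12}$, and only the last beats $C_{11}$. The timer will keep this register from closing on $14$ while its gates are being changed.

#### Schedules and runs

At each step, a *schedule* *activates* at most one node and *probes* some of that node's edges. A *run* starts from a proper configuration. Only the activated node may change its edge, subject to two rules.

**(P1)** It may switch only to an edge whose offer is at least its present value.

**(P2)** Just after the step, its value is at least the offer of every probed edge.

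**Lemma 3.1** ***(Monotonicity.)*** A switch satisfying (P1) keeps the configuration proper and lowers no value.

*Proof:* Let $v$ switch. If no new cycle forms, then $v$ receives the offer of its new edge. Suppose a new cycle forms, with total reward $r$ and delay $\lambda$. Then (P1) gives $r\ge\lambda g>0$, where $g$ is the old level of $v$. So the new cycle is some $C_P$ with $P\ge g$. Since $C_g$ was already present, $P>g$.

In both cases $x(v)$ does not fall. Nodes whose paths pass through $v$ have values that are increasing functions of $x(v)$, and all other values are unchanged. ∎

Let $\bar G$ be obtained from $G$ by keeping only the first node of each gate and redirecting to it the edge that enters the gate's head from outside. Fix $T$, and call any $T$ consecutive steps a *round*. Put $E:=3\cdot10^5$. A schedule is *regular* if every round within its first $EHT$ steps has the following properties.

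**(R1)** For every walk with at most $d$ edges in $G$ or $\bar G$, some subsequence of the round probes the walk's edges from last to first.

**(R2)** No subsequence of the round activates $100d$ successive nodes of a lane in increasing order.

For the rest of this section, the schedule is regular and all times lie within this horizon. We use three consequences of the definitions. A node that uses its strictly best edge does not switch. An edge that is strictly best throughout a round is in use at the end of that round. Finally, by (P2) and Lemma 3.1, a lower bound on a value propagates backward along a walk of $qd$ edges within $q$ rounds.

**Lemma 3.2** ***(Behavior of lanes.)*** The conditions on $S$ below apply only to gates.

1. If $I\le R$ and $S\le R$ throughout a round, then the lane is reset at the end of the round. It stays reset while these inequalities hold.
2. If a lane of length $100qd$ is reset, then its head uses its reset edge for the next $q$ rounds, provided that $S\le R$ in the meantime.
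3. If a gate has constant signals with $S\ge R+\frac12$, then after two rounds $u_2,\dots,u_m$ use their forward edges. They keep them while the signals are unchanged.

*Proof:* For Claim 1, induction on $k$ gives $x(u_k)\le R+k\mu$. So every reset edge is strictly best.

For Claim 2, the reset edge of $u_k$ is strictly best while $u_{k-1}$ uses its own reset edge. Thus the nodes first leave their reset edges in the order $u_1,u_2,\dots$. If the head left within $q$ rounds, one of these rounds would violate (R2).

For Claim 3, after one round $x(u_k)\ge S-k\mu$ for all $k$. From then on, the forward offer at $u_k$ is at least $S-(k-1)\mu$ for $k\ge2$. This exceeds both other offers. ∎

Thus a gate responds quickly to its two signals and slowly to its input. The next lemma uses this to store a number.

**Lemma 3.3** ***(Stability of a display.)*** Suppose that a register displays $P$, that the heads of its gates in $J(P)$ use their reset edges, and that $R_j,S_j\le x(h)-U$ for all $j$. Then every node of $C_P$ outside the timer uses its strictly best edge.

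*Proof:* These nodes have values at least $x(h)-H$. The set and reset edges of the gates offer at most $x(h)-U+\frac1{10}$, which is less. If bit $i$ of $P$ is one, skipping loses $2^i$ at $v_i$. If it is zero, then by (5) the path through the gates of stage $i$ leaves them by a set or reset edge. It therefore offers $v_i$ at most $x(h)-U+H<x(h)-H$. ∎

Call register $P\bmod2$ the *leader* $\mathsf L$ and the other the *follower* $\mathsf F$. A time is *$P$-ready* if the following hold.

**(C1)** The leader is closed on $P$ and the follower is closed on $P-1$.

**(C2)** All buffers of the follower are reset.

**(C3)** The leader's gates in $J(P)$ were reset at some time within the last $E$ rounds, and the follower's gates in $J(P-1)$ within the last $2E$ rounds. Each has had $S_j\le R_j$ since that time.

**Lemma 3.4** ***(One increment.)*** Let $t_0$ be $P$-ready, with $2\le P\le H-2$ and at least $E$ rounds of the horizon remaining. Then some time $t_1$ with $T<t_1-t_0\le ET$ is $(P+1)$-ready. At all times $t_0\le t<t_1$,

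$$x(h_{\mathsf L})=P\omega,\qquad x(h_{\mathsf F})\le P\omega-M. \tag{6}$$

*Proof:* Number the rounds from $t_0$. Let $t_1$ be the first time at which $\mathsf F$ is closed on a number greater than $P$. We argue within the first $E$ rounds and, unless stated otherwise, before $t_1$. Since $2E+1\le10^6$, Lemma 3.2(2) lasts long enough for each application to a gate below.

*Step 1: The follower displays $P-1$ throughout round 1.* By (C2) and Lemma 3.2(2), the heads of its buffers use their reset edges in this round. Hence $S_j<R_j\le x(h_{\mathsf F})-U$. By (C3) and Lemma 3.2(2), the heads of its gates in $J(P-1)$ use their reset edges. Lemma 3.3 now gives the claim. In particular, $t_1>t_0+T$.

*Step 2: Bounds that hold while the leader is closed on $P$.* Put $b_j:=P\omega-2M+jU$. The reset signal of the follower's timer is $Z:=b_0-P$. By (2), the follower's buffer inputs are constant and satisfy

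$$b_j-3H\le\rho_j,\sigma_j\le b_j+1. \tag{7}$$

Follow the used edges from $h_{\mathsf F}$ until they return to $h_{\mathsf F}$ or enter $\mathsf L$. In the first case, $\mathsf F$ is closed on a number at most $P-1$, by parity and the definition of $t_1$. In the second case, $x(h_{\mathsf F})\le b_{2d}+H<P\omega-M$. Either way, (6) holds.

The reset edges in the follower's reset buffers therefore offer at most $b_0+\frac1{10}$. Together with (3) and (7), this gives

$$R_j\le\rho_j,\qquad S_j\le\max\{\sigma_j,\rho_j\}\qquad\text{in }\mathsf F. \tag{8}$$

Also $x(v_0)\le P\omega-M+1$ in $\mathsf F$, and so every $v_i$ in $\mathsf F$ has value at most $P\omega-M+H$. By (2),

$$\rho_j,\sigma_j<P\omega-2M\qquad\text{in }\mathsf L. \tag{9}$$

*Step 3: The leader stays closed on $P$, up to and including $t_1$.* Suppose it has been closed so far. Its reset buffers have reset signal $P\omega-P-M$. By (3) and (9), we have $\rho_j\le R_j$ and $R_j,S_j\le P\omega-U$.

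Let $j\in J(P)$. During round 1, Step 1 and (4) give $\sigma_j<\rho_j\le R_j$. After round 1, the reset buffers are reset by Lemma 3.2(1), so (9) gives $\sigma_j<R_j$. Thus $S_j\le R_j$ throughout, and the head of gate $j$ uses its reset edge.

Lemma 3.3 now applies to $\mathsf L$. Its timer nodes have values at least $P\omega-H$, while their reset offers are below $P\omega-2M$ by (6). So the next step leaves $\mathsf L$ closed on $P$.

*Step 4: The follower's gates are rewritten.* In round 1 the follower displays $P-1$. If it is closed, its timer's input has level $P-1$. Otherwise $x(v_0)=Z+k\mu$ for some $k\le m_2$, and the input is

$$x(v_0)+(P-1)-P=Z+k\mu-1.$$

In both cases the input is below $Z$. So the timer is reset at the end of round 1, and its head uses its reset edge for the next $10^3$ rounds. In particular, $t_1$ comes after round 103.

By the end of round 101, the buffer inputs have reached the heads of the buffers. With (8), this gives $R_j=\rho_j$ and $S_j\ge\sigma_j$ from then on. Call the gates in $J(P+1)$ *shut* and the others *open*. By (4) and (8), a shut gate has $S_j\le R_j$, and an open gate has $S_j=\sigma_j\ge R_j+\frac12$.

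In round 102, the path from the input of gate $j$ either reaches $v_0$ or takes a set or reset edge of a lower-numbered gate. So the input is at most $b_{j-1}+H<\rho_j$. By Lemma 3.2(1), every shut gate is reset at the end of round 102. Its head then uses its reset edge up to and including $t_1$. By Lemma 3.2(3), from the end of round 103 the head of each open gate has the same value as its first node.

*Step 5: The follower closes on $P+1$.* After round 103, the following edges of $\mathsf F$ have constant offers of level $P$:

- the edges that enter the heads of shut gates from outside;
- the set and reset edges at the first nodes of open gates;
- the reset edges of the timer.

Call these edges *exits*. An *escape* is a walk in $\bar G$ that starts at $h_{\mathsf F}$, does not return there, and ends with its first exit. Its *worth* is the offer of that exit plus the preceding rewards. Escapes exist and have at most $3d+m_2$ edges. Let $Y$ be the largest worth. It has level $P$.

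Before $t_1$, the used edges from $h_{\mathsf F}$ trace either an escape or a cycle of level below $P$. Hence $x(h_{\mathsf F})\le Y$.

Within $10^5+3$ rounds, propagation along a best escape gives $x(h_{\mathsf F})\ge Y$. By (5), the cycle $C_{P+1}$ passes only through open gates. Within another $10^5+3$ rounds, propagation around it gives

$$x(h_{\mathsf F})\ge Y-P+(P+1)>Y.$$

So $t_1$ must occur within $103+2(10^5+3)<E$ rounds.

The cycle formed at $t_1$ avoids the shut gates. By (5), every one-bit of its number is a one-bit of $P+1$. As the number exceeds $P$, it equals $P+1$.

*Step 6: The time $t_1$ is $(P+1)$-ready.* Steps 3 and 5 give (C1). The reset buffers of $\mathsf L$ are reset after round 1. By (9) and Lemma 3.2(1), its set buffers are reset after round 2. All of them are still reset at $t_1$, which gives (C2).

Steps 3 and 4 give (C3) before $t_1$. At $t_1$ itself, $S_j\le R_j$ holds in $\mathsf L$ because its set buffers are reset. It holds at the shut gates of $\mathsf F$ by (3), since $R_j\ge\rho_j>\sigma_j$ there. ∎

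**Theorem 3.5** ***(The process counts.)*** Start with the cycles $C_2$ and $C_1$, and let every other node use its reset edge. Under a regular schedule, every run has $P$-ready times

$$0=t_2<t_3<\dots<t_{H-1}.$$

Each *epoch* $[t_P,t_{P+1})$ lasts more than one round and at most $E$ rounds, and (6) holds throughout it.

*Proof:* The initial configuration is proper. All buffers are reset, and so are the gates in $J(2)$ and $J(1)$, which lie off the two cycles by (5). Thus time $0$ is $2$-ready. Now apply Lemma 3.4 repeatedly. ∎

## IV. ABOUT THE CONVERGENCE TIME OF BRD

Here, we transfer Theorem 3.5 to the game. We begin with the schedules.

**Lemma 4.1** ***(Random schedules are regular.)*** Let $N\le\mathrm{poly}(d)$ and let $d$ be large. Each of the following schedules is regular with probability at least $1-2^{-d}$.

1. The steps are independent. Each probes any given edge with probability $1/N$ and activates any given node with probability at most $3/N$. Here $T=8dN$.
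2. A uniformly random list of $N$ objects, including all nodes, is repeated. An activated node has all its edges probed. Here $T=dN$.

*Proof:* In the first case, a given round fails (R1) for a given walk with probability at most

$$\Pr[\mathrm{Bin}(8dN,1/N)<d]\le2^d\Big(1-\frac1{2N}\Big)^{8dN}\le2^de^{-4d}.$$

It fails (R2) for a given segment of a lane with probability at most

$$\binom{8dN}{100d}\Big(\frac3N\Big)^{100d}\le\Big(\frac{24e}{100}\Big)^{100d}.$$

There are $2^d\,\mathrm{poly}(d)$ rounds, at most $3^d\,\mathrm{poly}(d)$ walks and $\mathrm{poly}(d)$ segments. Since $12e^{-4}<\frac14$, a union bound proves the claim.

In the second case, (R1) always holds. A round meets at most $d+1$ repetitions of the list. If it activates $m=100d$ given nodes in order, then their relative ranks in the list form at most $d+1$ increasing runs. This has probability at most $(d+1)^m/m!\le10^{-m}$. A union bound over the segments completes the proof. ∎

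The proof uses only polynomial size and out-degree at most three. It therefore also covers the two lanes that we add in Theorem 4.3.

Next, we turn $G$ into an underlying topology. List the nodes of each register, starting with the timer and continuing with stages $1,\dots,d$. Within stage $i$, list reset buffer $j$, set buffer $j$ and gate $j$ for $j=2i-1,2i$, and then $v_i$. Each lane is listed in increasing order. A stage has $K:=4m_1+2m_3+1$ nodes.

Let $\ell(v)$ be twice the position of $v$ in its list, and put $\Pi:=2(d+1)K$. Give the edge $e=(v,\hat v)$ the length

$$L_e:=\ell(v)-\ell(\hat v)+\lambda_e\Pi.$$

All lengths lie between $2$ and $\Pi$. Forward edges within a lane have length $2$. A length exceeds $2K$ only if the edge enters one of the four nodes $v_0,v_0',h,h'$.

Create one agent for each node and one for each edge. For each node $\hat v$, add a directed path of $\max_eL_e-2$ relay agents leading into $\hat v$, where the maximum is over the edges entering $\hat v$. The neighbors of node $v$ are the agents of its edges. The only neighbor of the agent $e=(v,\hat v)$ is the agent $L_e-2$ arcs before $\hat v$ on that path.

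Only $O(d)$ nodes need relays, and only four need more than $2K=O(d)$ of them. So there are $O(d^2)$ agents. A configuration determines the network in which each node spends its whole budget on the agent of its used edge, and every other agent spends its whole budget on its only neighbor.

**Lemma 4.2** ***(Realization by budgets.)*** There are rational budgets in $(0,1)$, of bit length $\mathrm{poly}(d)$, with the following properties.

1. In every proper configuration, if $e$ has a strictly larger offer than another edge $f$ of the same node, then $X_e>X_f$.
2. In every proper configuration, $x(h)\ge x(h')+M$ implies $X_h>X_{h'}+m_3$.
3. Every BRD trajectory from a proper configuration is a run, in which selecting a node activates it and probes all its edges.

*Proof:* Give each edge agent the reward of its edge, and put $r_i=0$ for the other agents. Let

$$a_i:=1-\frac{r_i}{2H}>0,\qquad B_i:=1-\varepsilon a_i.$$

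Fix a proper configuration and let $\varepsilon\to0$. The cycle $C_P$ has $\Pi$ agents, and the mean of $a_i$ over them is $\bar a_P=1-P/(2H\Pi)$. Suppose that agent $i$ leads to $C_P$ and links to $i^+$. Solving (1) around the cycle gives $\varepsilon X_i\to1/\bar a_P$, and hence

$$X_i-X_{i^+}=1-\varepsilon a_iX_{i^+}\longrightarrow\frac{r_i-P/\Pi}{2H\bar a_P}. \tag{10}$$

Let $h$ be the hub of $C_P$, and let an edge $e$ of node $v$ offer $P\omega+z$. Summing (10) along the path from $e$ to $h$ gives

$$X_e-X_h\longrightarrow\frac{z-\big(\ell(v)-\ell(h)-1\big)P/\Pi}{2H\bar a_P}.$$

The term subtracted from $z$ is the same for all edges of $v$ with level $P$. Also, $1/\bar a_P$ increases with $P$. This proves Claim 1 for small $\varepsilon$.

For Claim 2, the difference $X_h-X_{h'}$ tends to infinity if the levels differ. Otherwise, since $\ell(h)=\ell(h')$, its limit is at least $M/(2H)>m_3$.

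Each required inequality is a sign condition on a polynomial in $\varepsilon$ whose degree and coefficient lengths are $\mathrm{poly}(d)$. By Cauchy's root bound, one choice $\varepsilon=2^{-\mathrm{poly}(d)}$ satisfies them all, with margins at least $2^{-\mathrm{poly}(d)}$.

We now remove ties. For distinct edges $e,f$ of a node, $X_e-X_f$ is a nonzero rational function of the budgets, since it is negative when $B_e=0$. Over all configurations there are $2^{\mathrm{poly}(d)}$ such functions, each of degree $\mathrm{poly}(d)$. So a perturbation on a grid of mesh $2^{-\mathrm{poly}(d)}$ makes them all nonzero and preserves Claims 1 and 2.

For Claim 3, agents with only one neighbor never change their allocation. Let a node be selected, and consider a best response that uses a single neighbor. By (F1) and Claim 1, it satisfies (P1). The new configuration is then proper by Lemma 3.1. By (F2) and Claim 1, it satisfies (P2). As there are no ties, this best response is the only one. ∎

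Theorem 3.5 and Lemmas 4.1 and 4.2 already show that exact convergence is slow. To keep the centralities far from equilibrium, we add a very profitable cycle whose members the counter keeps distracting.

**Theorem 4.3** ***(Slow convergence of BRD.)*** There is a constant $\alpha>0$ such that, for every sufficiently large $n$, there are an $n$-agent game and an initial network with the following properties. The underlying topology is directed, has out-degree at most three and has no self-loops. The budgets are rationals in $(0,1)$ of bit length $\mathrm{poly}(n)$. Under random selection, with probability at least $1-2^{-\alpha\sqrt n}$, every BRD trajectory satisfies

$$\sum_ic_i(\mathbf w(t))\le2^{-n}\sum_ic_i^*\qquad\text{for all }t\le2^{\alpha\sqrt n}. \tag{11}$$

Moreover, (11) holds for all but a fraction $2^{-\alpha\sqrt n}$ of the round-robin orders.

*Proof:* Take the game of Lemma 4.2, started as in Theorem 3.5, and put $m=m_3$. For each register, let $s_1$ be its hub and add the following agents, where $\tau>0$ is chosen below.

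- Agents $s_2,\dots,s_m$ have budget $1-\tau$. The only neighbor of $s_k$ is $s_{k-1}$.
- Agents $u_1,\dots,u_m$ have budget $1-2\tau$ and form a new lane. Agent $u_k$ has reset neighbor $s_k$ and forward neighbor $u_{k-1}$, where $u_0$ is the head of the other new lane.

Choose $d=\Theta(\sqrt n)$ so that there are at most $n$ agents. Pad the game with agents of budget $\frac12$ whose only neighbor is a hub. Initially all added agents spend their whole budgets, and both new lanes are reset.

No original agent can link to an added one, so the counter is unaffected. By Lemma 4.1 with $N=n$, the schedule is regular, also on the new lanes, with probability at least $1-2^{-d}$. Fix such a schedule.

If $k<m$ and $u_k$ spends only on neighbors with $X\le X_{s_k}$, then $X_{u_k}<X_{s_{k+1}}$, because $u_k$ has the smaller budget. So the proofs of Lemma 3.2(1) and (2) apply to the new lanes, with $X_{u_0}<X_{s_1}$ as the hypothesis of (1).

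We claim that both new heads use their reset neighbors in every epoch, and that the follower's new lane is reset at the start of every epoch. This is true at time $0$. Suppose it is true at the start of an epoch. By Lemma 3.2(2), the head of the follower's new lane keeps its reset neighbor throughout the epoch. By (1), (6) and Lemma 4.2(2), that head satisfies

$$X\le X_{h_{\mathsf F}}+m<X_{h_{\mathsf L}}.$$

Hence every reset neighbor in the leader's new lane is strictly best throughout the epoch. Its head does not switch, and the whole lane is reset after one round and stays so. The roles are exchanged in the next epoch, which proves the claim.

Let $\bar X:=1/(1-\bar B)$, where $\bar B$ is the largest budget among the original and padding agents. These agents always have $X_i\le\bar X$. By the claim and (1), every agent has $X_i\le\bar X+2m$ during all $H-3\ge2^d$ epochs. This bound does not depend on $\tau$.

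On the other hand, the forward links of the two new lanes form a cycle, on which each agent has centrality $\frac1{2\tau}-1$. Thus $\sum_ic_i^*\ge\frac1{2\tau}-1$. Choose $\tau=2^{-\mathrm{poly}(n)}$ with

$$n(\bar X+2m)\le2^{-n}\Big(\frac1{2\tau}-1\Big).$$

This gives (11) for any $\alpha>0$ with $\alpha\sqrt n\le d$. ∎

Theorem 4.3 is consistent with the mutual reinforcement property (F1). No move lowers a centrality, but a move can destroy a partly built cycle that would have been worth much more.

We finally turn to the simplex method. A discounted MDP has a standard linear program with one equality constraint per state and one variable per action [6]. Its vertices are the deterministic policies, and its pivots are the strictly improving switches at single states.

**Corollary 4.4** ***(Random-Edge on deterministic MDPs.)*** There is a constant $\alpha>0$ such that, for every sufficiently large $n$, some deterministic MDP has the following properties. It has $n$ states, at most three actions per state, a common discount factor, and rational data of bit length $\mathrm{poly}(n)$. From a suitable initial policy, Random-Edge performs at least $2^{\alpha\sqrt n}$ pivots with probability at least $1-2^{-\alpha\sqrt n}$.

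*Proof:* Use the agents of Lemma 4.2 as states and the arcs of the topology as actions. Take $d=\Theta(\sqrt n)$ and pad with single-action states. Give state $i$ the reward $r_i$, and use the discount factor $1-\varepsilon$.

The policy values satisfy $V_i=r_i+(1-\varepsilon)V_{i^+}$. For a state leading to $C_P$, we have $\varepsilon V_i\to P/\Pi$ and $V_i-V_{i^+}\to r_i-P/\Pi$. The argument following (10) therefore proves Lemma 4.2(1) for $V$, with $\varepsilon=2^{-\mathrm{poly}(d)}$.

Generate Random-Edge by repeatedly drawing one of the $N\le3n$ actions uniformly and switching to it if it is strictly improving. Regard a draw at a node as activating that node and probing the drawn edge. The resulting process satisfies (P1) and (P2). By Lemma 4.1(1) and Theorem 3.5, with probability at least $1-2^{-d}$ it passes through at least $2^d$ epochs. Each epoch ends with a pivot. ∎

## V. CONCLUSION

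We have shown that random agent selection does not guarantee fast network formation in the Katz centrality game. On a directed topology, and from a suitable initial network, BRD can stay exponentially far below the equilibrium total centrality for $2^{\Omega(\sqrt n)}$ steps. The same counter gives a $2^{\Omega(\sqrt n)}$ lower bound for Random-Edge on deterministic MDPs. These are worst-case results with large constants. They concern the distance from the equilibrium centralities, and make no claim about the size of the unilateral gains along the way. It remains open whether the exponent $1/2$ is optimal, and whether BRD can be this slow when it starts from the empty network.
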